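# Learning AC⁰ with Arbitrary Symmetric and Threshold Gates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a membership query algorithm that learns, under the uniform distribution, polynomial-size constant-depth circuits containing $m$ arbitrary symmetric or weighted threshold gates. The algorithm is agnostic and runs in time $2^{(m+\log(1/\epsilon))\,n^{o(1)}}$. In the same time it learns any majority of polynomially many such circuits. In particular, $\mathsf{AC}^0$ with two full layers of majority gates on top is learnable in time $2^{n^{o(1)}}$. We know of no earlier $2^{n^{0.99}}$-time algorithm even for one symmetric gate over a layer of AND gates.

These circuits need not have any large Fourier coefficient. Our weak learner instead builds its hypothesis one variable at a time and recurses on multiplicative derivatives, each of which eliminates most of the gates of the circuit. Under cryptographic assumptions, the queries cannot be removed and the running time cannot be made quasipolynomial.

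## 1 Introduction

### 1.1 Motivation

How expressive can a circuit class be and still be learnable? Linial, Mansour and Nisan [21] learned $\mathsf{AC}^0$ under the uniform distribution in quasipolynomial time. Jackson, Klivans and Servedio [18] extended this to $\mathsf{MAC}^0$, the class of majorities of $\mathsf{AC}^0$ circuits, and hence to circuits with polylogarithmically many majority gates.

They then asked about circuits with a limited number of other gates, singling out a parity, $\mathrm{MOD}_p$ or weighted threshold gate at the root. They also identified an obstacle. One parity gate can make every Fourier coefficient exponentially small, and the same example defeats their algorithm once the number of majority gates is more than polylogarithmic.

Circuit lower bounds do not stop at this obstacle, and they treat all symmetric gates alike. Explicit functions require size $n^{\Omega(\log n)}$ for a symmetric gate over $\mathsf{AC}^0$ [25, 32], and remain hard for polynomial-size circuits with $n^{1-o(1)}$ symmetric gates [22]. This paper gives subexponential-time learning algorithms in both of these ranges.

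### 1.2 Previous Results

Each of the fast algorithms known beyond [18] is tied to one kind of gate.

Gopalan and Servedio [15] showed that the low-degree algorithm learns a threshold of $\mathsf{AC}^0$ from random examples. At constant error its running time is quasipolynomial under the Gotsman–Linial conjecture, a proof of whose asymptotic form was recently announced [24]. This method cannot handle a parity gate.

Carmosino, Impagliazzo, Kabanets and Kolokolova [9] learned $\mathsf{AC}^0[p]$, for a fixed prime $p$, in quasipolynomial time with membership queries. Their agnostic version [10] multiplies the optimal error by $\mathrm{polylog}(n)$. These results do not cover $\mathrm{MOD}_6$ gates, or majority gates together with parity gates. The underlying reduction from natural proofs needs a class that can compute Nisan–Wigderson designs beneath the target circuit, so it does not apply to the lower bounds above.

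Algorithms for more general settings save much less over the trivial time $2^n$:

- Servedio and Tan [26] gave distribution-free $2^{n-o(n)}$-time algorithms for threshold of $\mathsf{AC}^0$ and parity of $\mathsf{AC}^0$.
- Karchmer [19], in the work closest to ours, gave an agnostic membership query algorithm for circuits of $n^{0.99}$ gates, each a symmetric or threshold function of monomials of degree $k\le(\log n)^{0.99}$. Its running time is about $2^{n-n/(k+1)}$.
- Esfandiari and Hajiaghayi [12] agnostically learn functions of $n^{0.99}$ halfspaces from random examples, under any distribution, in time $2^{O(n/\log\log n)}$.

### 1.3 Our Results

Call a gate *special* if it computes a symmetric function of its inputs, or a linear threshold function with arbitrary real weights. Majority gates and $\mathrm{MOD}_q$ gates for every $q$ are special. Special gates of different kinds may be mixed, and may appear anywhere in a circuit. We state our results informally here and precisely in Section 3.4.

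**Theorem 1** *Polynomial-size constant-depth circuits with $m$ special gates can be agnostically learned to excess error $\epsilon$ under the uniform distribution, using membership queries, in time*
$$2^{(m+\log(1/\epsilon))\cdot 2^{O(\sqrt{\log n})}}.$$

The case $m=1$ covers all three classes proposed in [18], with arbitrary corruption of the labels and inverse polynomial excess error. The bound is still subexponential for $m=n^{0.99}$ and $\epsilon=2^{-n^{0.99}}$. By comparison, the exponent in [18] grows as $m^{d+1}$ for $m$ majority gates at depth $d$.

**Theorem 2** *Any majority of polynomially many such circuits can be learned to error $\epsilon$ in the same time. In particular, polynomial-size $\mathsf{MAJ}\circ\mathsf{SYM}\circ\mathsf{AC}^0$ and $\mathsf{MAJ}\circ\mathsf{THR}\circ\mathsf{AC}^0$ circuits can be learned to inverse polynomial error in time $2^{n^{o(1)}}$.*

The circuits in Theorem 2 contain polynomially many special gates. They include every polynomial-size majority of $\mathsf{MAC}^0$ circuits.

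Unlike the algorithm of [18], ours uses queries and is not quasipolynomial. Section 4 gives evidence that both concessions are necessary for these classes.

### 1.4 Our Approach

We replace parity functions by *$\mathsf{AC}^0$ phases*, the functions $\exp(2\pi i\sum_v\theta_v v(x))$ where $v$ ranges over the nodes of an $\mathsf{AC}^0$ circuit. A circuit with few special gates is a linear combination of phases with small total weight. By boosting, it suffices to solve the following problem: given a function correlated with an unknown phase, find any explicit function correlated with it.

The first ingredient is a reduction from a function $T$ to its *derivatives* $x\mapsto T(x,y)\overline{T(x,y')}$. Derivatives are familiar from multiparty lower bounds [3] and from quadratic and cubic Goldreich–Levin algorithms [31, 20, 2]. As in [14], we add one variable at a time. However, we never try to recover $T$. We keep hypotheses for a few random slices of the target, and fit each slice using the hypotheses for the others. A potential argument shows that each variable costs only a small additive loss.

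Each level of this recursion squares the correlation, so we can afford only $o(\log n)$ levels. This is too few to use degree as the measure of progress, since even an AND of $\log n$ variables survives that many derivatives.

The second ingredient is therefore a different measure: the number of nodes that contribute to the phase at a given input. We cut the cube into regions and the variables into blocks, so that a derivative inside one block reduces this number by a factor $2^{\sqrt{\log s}}$, where $s$ is the circuit size. After about $\sqrt{\log s}$ levels only the indicator of a region remains. We arrange that the regions themselves have small shallow circuits. The last level can then be handled by the low-degree search of [18].

### 1.5 Organization

Section 3 presents the algorithm. Section 4 gives conditional lower bounds, and Section 5 lists open problems. The switching argument that produces the initial regions is in the appendix.

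## 2 Preliminaries

We write $e(t)=\exp(2\pi it)$, take logarithms to base 2, and set $\mathrm{sign}(0)=1$. Inputs are uniform over $\{0,1\}^n$. For complex functions, $\langle F,G\rangle=E[F\overline G]$ and $\|F\|^2=\langle F,F\rangle$.

The *nodes* of a circuit are its inputs, constants and gates. The value of node $v$ is $v(x)\in\{0,1\}$, and a circuit with output node $v$ computes $(-1)^{v(x)}$. Its *size* counts nodes and wires. Let $\mathcal C(s,d,m)$ be the class of functions computed by circuits of size at most $s$ and depth at most $d$ with at most $m$ special gates, all other gates being AND, OR and NOT.

We assume $s\ge\max(n,4)$ and $1\le d\le s$, and put
$$\Lambda=2^{\sqrt{\log s}}\,(\log s)^d .$$
Except when we specialize to polynomial size and constant depth, all constants hidden by $O(\cdot)$ and $\mathrm{poly}(\cdot)$ are absolute.

A *phase* is a function $e(\sum_v\theta_vv(x))$, where the $\theta_v$ are real and $v$ ranges over the nodes of an AND/OR/NOT circuit of size at most $s$ and depth at most $d$.

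A set or predicate is *simple* if it has an AND/OR/NOT circuit of depth $d+O(1)$ and size $2^{O(\log^3s)}$. Fixing variables preserves simplicity.

We use two known facts about AND/OR/NOT circuits.

**Fact 3** (Tal [29]) *If a Boolean function $g$ has a circuit of size $S$ and depth $D$, then $\sum_{|A|\ge t}\hat g(A)^2\le 2\cdot2^{-t/O(\log S)^{D-1}}$ for all $t$.*

**Fact 4** (approximate counting [28, 1]) *For every real $\tau>0$ there is a circuit of depth $O(1)$ and size $\mathrm{poly}(s)$ on $s$ bits that accepts all inputs of weight at most $\tau$ and rejects all inputs of weight greater than $2\tau$.*

For $\tau<1$ the circuit in Fact 4 just tests whether all bits are zero.

### 2.1 The Learning Model

The learner is given $n,s,d,m,\epsilon,\delta$ and may query a fixed function $f:\{0,1\}^n\to\{-1,1\}$ at points of its choice. It outputs a program that makes no queries. It *agnostically learns* a class if, for every $f$, with probability $1-\delta$ its error is within $\epsilon$ of the least error of any member of the class.

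A *test* is a function $T:\{0,1\}^N\to\mathbb C$ with $|T|\le1$, where $0\le N\le n$. Let $\mathcal T$ be a family of tests, possibly with different values of $N$.

A *$(\gamma,\eta)$-weak learner for $\mathcal T$* is given $N$ and an oracle for $f:\{0,1\}^N\to[-1,1]$. It outputs a straight-line program $\psi:\{0,1\}^N\to[-1,1]$. Whenever $|E[fT]|\ge\gamma$ for some $T\in\mathcal T$, it must achieve $E[f\psi]\ge\eta$ with probability at least $1/2$. It has *cost* $Q$ if it always makes at most $Q$ queries, outputs a program of size at most $Q$, and performs at most $Q^2$ operations. We take $\eta\le\gamma$ to be a power of two. Tests appear only in the analysis.

A *checked call* runs a weak learner $O(\log(1/\beta))$ times, estimates each correlation $E[f\psi]$ to within $\eta/4$ by sampling, and returns a candidate whose estimate is at least $3\eta/4$, if there is one. Except with probability $\beta$, one of the following holds:

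- it returns $\psi$ with $E[f\psi]\ge\eta/2$;
- it returns nothing, and $|E[fT]|<\gamma$ for all $T\in\mathcal T$.

We use the clipped form of boosting from [30, 13]. To *update $h$ in direction $\psi$* is to replace $h$ by $h+\eta\psi$, clipped to $[-1,1]$ and rounded toward zero to a multiple of $\eta^2/8$.

**Fact 5** *Suppose $f,h,\psi$ take values in $[-1,1]$ and $E[(f-h)\psi]\ge\eta$. Then the update decreases $\|f-h\|^2$ by at least $\eta^2/2$. Hence at most $2/\eta^2$ such updates can occur starting from $h=0$.*

Indeed, adding $\eta\psi$ gains at least $\eta^2$, clipping loses nothing, and rounding loses at most $4\cdot\eta^2/8$.

Because of the rounding, every number in our algorithm has bit length polynomial in $\log(1/\eta)$ and the recursion depth. We may therefore count arithmetic operations at unit cost.

## 3 The algorithm

Section 3.1 reduces weak learning of a test to weak learning of its derivatives. Section 3.2 shows that phases disappear after few derivatives, and Section 3.3 combines the two. Section 3.4 boosts the resulting weak learner.

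### 3.1 Weak learning from derivatives

Let $T$ be a test on $N$ variables and let $0\le i\le N$. Two assignments $y,y'$ to the coordinates $i+1,\dots,N$ define the *derivative*
$$T_{y,y'}(x)=T(x,y)\overline{T(x,y')},\qquad x\in\{0,1\}^i .$$

We partition $[N]$ into intervals called *blocks*. The *interior* of a block is the block without its first element. For a family of tests $\mathcal D$, let $\mathrm{Red}_B(\mathcal D)$ consist of the tests $T$ that admit a partition into at most $B$ blocks with the following property:

> For every block, $T_{y,y'}\in\mathcal D$ whenever $y$ and $y'$ agree outside the interior of that block.

The family $\mathrm{Red}_0(\mathcal D)$ consists of the tests on zero variables. It has a trivial weak learner, which outputs the sign of the number $f$.

**Lemma 6** *Let $\kappa=\gamma^2/(32n)$. Suppose that $\mathrm{Red}_{B-1}(\mathcal D)$ has a $(\gamma/16,\eta)$-weak learner and $\mathcal D$ has a $(\kappa,\eta)$-weak learner, both of cost $Q$. Then $\mathrm{Red}_B(\mathcal D)$ has a $(\gamma,\eta/2)$-weak learner of cost $Q\cdot\mathrm{poly}(n/\eta)$.*

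**Proof:** We may assume $N\ge1$. Let $M=\lceil16n/\gamma^2\rceil$. The algorithm makes one *trial* for each $r\in\{0,\dots,N-1\}$, guessing that the last block is $\{r+1,\dots,N\}$.

A trial has stages $i=r,\dots,N-1$. Each stage $i>r$ inherits programs $u_1,\dots,u_M$ on $\{0,1\}^i$ and strings $z_1,\dots,z_M\in\{0,1\}^{N-i}$. Stage $i$ proceeds as follows.

1. Draw independent uniform $y_1,\dots,y_M\in\{0,1\}^{N-i-1}$. For $a\in[M]$ and $c\in\{0,1\}$, let $f_{a,c}(x)=f(x,c,y_a)$ and initialize $h_{a,c}=0$.
2. Make passes over all pairs $(a,c)$ until a whole pass causes no update. For each pair:
   - Let $u$ range over the current $h_{1,c},\dots,h_{M,c}$ and, if $i>r$, over $u_1,\dots,u_M$. Make a checked call to the learner for $\mathcal D$ on $(f_{a,c}-h_{a,c})u/2$. If it returns $\psi$, update $h_{a,c}$ in direction $u\psi$.
   - If $i=r$, also make a checked call to the learner for $\mathrm{Red}_{B-1}(\mathcal D)$ on $(f_{a,c}-h_{a,c})/2$. If it returns $\psi$, update $h_{a,c}$ in direction $\psi$.
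3. Pass $u_a(x,c)=h_{a,c}(x)$ and $z_a=y_a$ to the next stage.

Suppose stage $N-1$ of some trial makes an update, and its first update is to $h_{a,c}$ in direction $\varphi$. The algorithm then halts and outputs $(x,c')\mapsto\mathbf 1[c'=c]\,\varphi(x)$. If this never happens, it outputs $0$.

*Cost.* If all checked calls are correct, Fact 5 bounds the number of updates in a stage by $4M/\eta^2$. We abort if this bound is exceeded. There are thus $\mathrm{poly}(n/\eta)$ calls, and we choose $\beta$ so that all are correct with probability at least $3/4$.

For some $K=\mathrm{poly}(n/\eta)$, the calls make at most $KQ$ queries in total. All the programs constructed have total size at most $KQ$, since an update reuses earlier programs without copying them. Each query is answered with one query to $f$ and $O(KQ)$ operations. So the cost is $O(KQ)$.

*Correctness.* Assume that all checked calls are correct. At the first update of stage $N-1$ we have $h_{a,c}=0$, so $E_x[f(x,c)\varphi(x)]\ge\eta$. The output then has correlation at least $\eta/2$ with $f$. It remains to show that such an update is likely to occur.

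Let $T\in\mathrm{Red}_B(\mathcal D)$ be such that $\mu=E[fT]$ has $|\mu|\ge\gamma$, and consider the trial with the correct $r$. Define the potential
$$\Phi(U)=2\,\mathrm{Re}\langle fT,U\rangle-\|U\|^2 .$$
Let $U_r$ be the constant $\gamma\mu/|\mu|$, so that $\Phi(U_r)\ge\gamma^2$. At the end of stage $i$ define
$$U_{i+1}(x,c)=\frac1M\sum_ah_{a,c}(x)\,T(x,c,y_a).$$

Fix a stage $i$ and write $U=U_i$ and $U'=U_{i+1}$. Put
$$F(x,c)=E_y[(fT)(x,c,y)],\qquad \tilde F(x,c)=\frac1M\sum_a(fT)(x,c,y_a),\qquad \Delta=\tilde F-U'.$$
Both $U$ and $U'$ depend only on the first $i+1$ variables, so $fT$ may be replaced by $F$ in their potentials. Hence
$$
\begin{aligned}
\Phi(U')-\Phi(U)&=2\,\mathrm{Re}\langle\Delta,U'-U\rangle+2\,\mathrm{Re}\langle F-\tilde F,U'-U\rangle+\|U'-U\|^2\\
&\ge-2|\langle\Delta,U'\rangle|-2|\langle\Delta,U\rangle|-\|F-\tilde F\|^2 .
\end{aligned}\tag{1}
$$

We bound the inner products using the final pass, in which every call returned nothing. First, $\langle\Delta,U'\rangle$ is the average over $a,b,c$ of
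$$E_x\Big[(f_{a,c}-h_{a,c})(x)\;h_{b,c}(x)\;T(x,c,y_a)\overline{T(x,c,y_b)}\Big].$$
The two suffixes differ only in coordinates beyond $r+1$, so the derivative here lies in $\mathcal D$. Thus $|\langle\Delta,U'\rangle|\le2\kappa$.

If $i>r$, then $\langle\Delta,U\rangle$ is the average of
$$E_x\Big[(f_{a,c}-h_{a,c})(x)\;u_b(x)\;T(x,c,y_a)\overline{T(x,z_b)}\Big],$$
and the same reasoning gives $|\langle\Delta,U\rangle|\le2\kappa$.

If $i=r$, then each $T(\cdot,c,y_a)$ lies in $\mathrm{Red}_{B-1}(\mathcal D)$, because its derivatives are derivatives of $T$. Therefore $|E[\Delta]|\le\gamma/8$ and $|\langle\Delta,U\rangle|\le\gamma^2/8$.

Finally, $\|F-\tilde F\|^2$ does not depend on the hypotheses, and its expectation over $y_1,\dots,y_M$ is at most $1/M$. By Markov's inequality, its sum over all stages is at most $\gamma^2/4$ with probability at least $3/4$. In that event, summing (1) gives
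$$\Phi(U_N)\ge\gamma^2-\gamma^2/4-8n\kappa-\gamma^2/4=\gamma^2/4>0 .$$
So $U_N\ne0$, and stage $N-1$ must make an update. The total failure probability is at most $1/2$. ■

**Corollary 7** *Suppose $\mathcal D$ has a $\big((\gamma16^{-B})^2/(32n),\,\eta\big)$-weak learner of cost $Q$. Then $\mathrm{Red}_B(\mathcal D)$ has a $(\gamma,\eta2^{-B})$-weak learner of cost $Q\cdot(n2^B/\eta)^{O(B)}$.*

**Proof:** By induction on $j\le B$, Lemma 6 gives a $(\gamma16^{j-B},\eta2^{-j})$-weak learner for $\mathrm{Red}_j(\mathcal D)$. Each step multiplies the cost by $\mathrm{poly}(n2^B/\eta)$. ■

Note that the correlation is squared only once, however many blocks there are.

### 3.2 Derivatives of AC⁰ phases

Set
$$w=\lceil\log s\rceil,\qquad q=100w,\qquad W=wq^d,\qquad k=\lfloor\sqrt{\log s}\rfloor+1,\qquad B=3\cdot4^kW .$$
All of these, and also $2^k$, are at most $\mathrm{poly}(\Lambda)$.

Give each variable an independent uniform *label* in $[q]^d$. The variables with a given label form a *zone*. We renumber the variables so that every zone is an interval.

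Fix an AND/OR/NOT circuit of size at most $s$ and depth at most $d$. A simple set $G\subseteq\{0,1\}^n$ is *tame* if for every node $v$ and every $x\in G$ there is a set $S_v(x)$ of at most $W$ coordinates such that:

- if $x'\in G$ differs from $x$ only inside one zone and agrees with $x$ on $S_v(x)$, then $v(x')=v(x)$;
- for each $v$ and $i$, some simple predicate $\sigma_{v,i}(x)$ equals $\mathbf 1[i\in S_v(x)]$ for all $x\in G$.

**Lemma 8** *Let $0<\xi<1$. With probability at least $3/4$ over the labels, all but a $\xi$ fraction of the cube is a disjoint union of at most $(2/\xi)^{\mathrm{poly}(\Lambda)}$ tame sets.*

The proof is in the appendix. We next describe what a phase on a tame set looks like after $j$ derivatives. Put $s_j=s2^{-jk}$.

**Definition 9** *For $0\le j\le k$, the family $\mathcal T_j$ consists of the tests*
$$T(x)=\mathbf 1_R(x)\;e\Big(\sum_v\theta_vg_v(x)\Big),\qquad g_v(x)=\sum_{t=1}^{2^j}b_t\,v(x,y_t),\qquad x\in\{0,1\}^N,$$
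*where $b_t\in\{-1,1\}$ and $y_t\in\{0,1\}^{n-N}$, such that the following hold for some circuit as above, some tame set $G$, and some predicates $\alpha_v$:*

1. *For $x\in R$, all the points $(x,y_t)$ lie in $G$.*
2. *For $x\in R$, at most $s_j$ nodes have $\alpha_v(x)=1$, and $g_v(x)=0$ for all other nodes.*
3. *$R$ is an intersection of at most $4^j$ simple sets.*
4. *Each $\alpha_v$ is an OR of at most $2^j$ ANDs of at most $j$ predicates. Each of these predicates is an OR of at most $2^kn$ restrictions of the predicates $\sigma_{v,i}$.*

We call $v$ *active* at $x$ if $\alpha_v(x)=1$. A phase multiplied by the indicator of a tame set for its circuit lies in $\mathcal T_0$, with every node active. At the other end, $s_k<1$, so every test in $\mathcal T_k$ is just an indicator $\mathbf 1_R$.

**Lemma 10** *For $j<k$, every $T\in\mathcal T_j$ is a sum of at most $n^B$ members of $\mathrm{Red}_B(\mathcal T_{j+1})$.*

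**Proof:** For an interval $I\subseteq[N]$ define
$$\mathrm{hit}_{v,I}(x)=\bigvee_t\bigvee_{i\in I}\sigma_{v,i}(x,y_t),\qquad \mathrm{load}_I(x)=\#\{v:\alpha_v(x)\wedge\mathrm{hit}_{v,I}(x)\}.$$
For $x\in R$, the loads of any family of disjoint intervals sum to at most $s_j2^jW$.

Let $\tau=s_{j+1}/4$. Fact 4 gives a predicate $\mathrm{light}_I(x)$ that is true when the load is at most $\tau$ and false when the load exceeds $2\tau$.

*Choosing the blocks.* For $x\in R$, define a partition $\pi(x)$ by scanning $i=1,\dots,N$. Let $I$ be the interior of the current block so far. Start a new block at $i$ if $i$ begins a zone or if $\mathrm{light}_{I\cup\{i\}}(x)$ is false. Otherwise add $i$ to the current block.

Every block lies inside one zone, and every interior has load at most $2\tau$. The intervals $I\cup\{i\}$ that fail the test are disjoint, and each has load greater than $\tau$. So the number of blocks is at most
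$$q^d+s_j2^jW/\tau=q^d+4\cdot2^{k+j}W\le B .$$
Let $R_\pi=\{x\in R:\pi(x)=\pi\}$ and $T_\pi=T\cdot\mathbf 1_{R_\pi}$. Then $T=\sum_\pi T_\pi$, with at most $n^B$ terms.

For fixed $\pi$, the condition $\pi(x)=\pi$ is an AND of at most $n$ predicates $\mathrm{light}_I$ or their negations. By property 4, it is computed from restrictions of the $\sigma_{v,i}$ by a circuit of size $\mathrm{poly}(s)$ and depth $O(1)$. It is therefore simple, with constants that do not depend on $j$.

*Taking a derivative.* Let $z,z'$ be suffixes that agree outside the interior $I$ of one block of $\pi$. We show that $(T_\pi)_{z,z'}\in\mathcal T_{j+1}$. This derivative has the form in Definition 9, with
$$R'=\{x:(x,z),(x,z')\in R_\pi\},\qquad g'_v(x)=g_v(x,z)-g_v(x,z').$$
Define
$$\alpha'_v(x)=(\alpha_v\wedge\mathrm{hit}_{v,I})(x,z)\ \vee\ (\alpha_v\wedge\mathrm{hit}_{v,I})(x,z').$$
Property 1 is inherited. Property 3 holds because $2(4^j+1)\le4^{j+1}$. Property 4 follows by distributing each new AND over the outer OR of $\alpha_v$.

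For property 2, let $x\in R'$. The number of active nodes is at most
$$\mathrm{load}_I(x,z)+\mathrm{load}_I(x,z')\le4\tau=s_{j+1}.$$
Now suppose $\alpha'_v(x)=0$. If $\alpha_v$ vanishes at both $(x,z)$ and $(x,z')$, then so does $g_v$, and $g'_v(x)=0$.

Otherwise, say $\alpha_v(x,z)=1$. Then $\mathrm{hit}_{v,I}(x,z)=0$. For each $t$, the points $(x,z,y_t)$ and $(x,z',y_t)$ lie in $G$ and differ only in $I$. The interval $I$ lies in one zone and misses $S_v(x,z,y_t)$. By tameness, $v$ has the same value at the two points. Hence $g'_v(x)=0$ again. ■

### 3.3 Weak learning AC⁰ phases

**Theorem 11** *For every $0<\gamma\le1$, the family of phases has a $(\gamma,\eta)$-weak learner of cost $Q$, where $Q$ and $1/\eta$ are at most $(2/\gamma)^{\mathrm{poly}(\Lambda)}$.*

**Proof:** Suppose $f$ has correlation at least $\gamma$ with some phase. The algorithm chooses random labels. Apply Lemma 8 with $\xi=\gamma/2$ to the circuit of this phase. With probability at least $3/4$, the function $f$ then has correlation at least $\gamma_0$ with a member of $\mathcal T_0$, where $\gamma_0=(\gamma/2)^{\mathrm{poly}(\Lambda)}$. It therefore suffices to construct a weak learner for $\mathcal T_0$ with threshold $\gamma_0$, and to make one checked call to it with $\beta=1/4$.

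Define
$$\gamma_{j+1}=\frac{\big(\gamma_j(16n)^{-B}\big)^2}{32n}.$$
Then
$$\log(1/\gamma_k)\le2^k\big(\log(1/\gamma_0)+O(B\log s)\big)\le\mathrm{poly}(\Lambda)\log(2/\gamma).$$

We begin with $\mathcal T_k$, arguing as in [18, Lemma 6]. A test in this family is an indicator $\mathbf 1_R$ with a circuit of depth $d+O(1)$ and size $2^{O(\log^3s)}$. By Fact 3, it is within $\gamma_k/2$ in norm of its Fourier truncation to degree
$$t=(\log s)^{O(d)}\log(2/\gamma_k).$$
The truncation has at most $(n+1)^t$ coefficients, each of magnitude at most 1. So $|E[f\mathbf 1_R]|\ge\gamma_k$ implies that some parity on at most $t$ variables has correlation at least $\gamma_k/(2(n+1)^t)$ in magnitude with $f$.

Estimating all these correlations and returning the best signed parity gives a $(\gamma_k,\eta_k)$-weak learner for $\mathcal T_k$. Both $1/\eta_k$ and its cost $Q_k$ are at most $(2/\gamma)^{\mathrm{poly}(\Lambda)}$.

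Now suppose $\mathcal T_{j+1}$ has a $(\gamma_{j+1},\eta_{j+1})$-weak learner. Corollary 7 gives a $(\gamma_jn^{-B},\eta_j)$-weak learner for $\mathrm{Red}_B(\mathcal T_{j+1})$, with $\eta_j=\eta_{j+1}2^{-B}$. By Lemma 10 and the triangle inequality, the same algorithm is a $(\gamma_j,\eta_j)$-weak learner for $\mathcal T_j$.

After $k$ steps we have $\eta_0=\eta_k2^{-kB}$ and cost at most $Q_k(n/\eta_0)^{O(kB)}$. Since $kB\le\mathrm{poly}(\Lambda)$, both are within the claimed bounds. ■

### 3.4 Learning circuits with symmetric and threshold gates

We next expand a circuit into phases. Summing over the values of the special gates is a standard device (compare [6]). The expansion of a threshold gate below is also used in [12].

**Lemma 12** *Every $g\in\mathcal C(s,d,m)$ is a complex linear combination of phases whose coefficients have total magnitude at most $L=s^{O(m)}$.*

**Proof:** We first write a special gate with inputs $z\in\{0,1\}^t$, where $t\le s$, as a combination of functions $e(\theta\cdot z)$ with total weight $\mathrm{poly}(s)$.

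For a symmetric gate, apply Fourier inversion on $\mathbb Z_{t+1}$ to its value as a function of $\sum_i z_i$. The weight is at most $t+1$.

A threshold gate can be written as $\mathbf 1[\ell(z)\ge0]$, where $\ell$ is an integer affine form with $|\ell(z)|<A=2^{O(s\log s)}$ [23]. It is thus the indicator that $\ell(z)\bmod2A$ lies in $\{0,\dots,A-1\}$. Summing a geometric series shows that the $j$th Fourier coefficient of this interval has magnitude at most $1/(2|j|)$ for $0<|j|\le A$. The weight is $O(\log A)=O(s\log s)$.

Now take a circuit for $g$, and say it has exactly $m$ special gates. For $b\in\{0,1\}^m$, let $C_b$ be the AND/OR/NOT circuit obtained by replacing the $j$th special gate by the constant $b_j$, for each $j$. Let $o_b(x)$ be its output bit. Let $\chi_{b,j}(x)$ indicate that the $j$th special gate, applied to the values of its input nodes in $C_b$, gives $b_j$.

By induction in topological order, all the $\chi_{b,j}(x)$ equal 1 exactly when $b$ lists the true values of the special gates. Hence
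$$g(x)=\sum_b e\big(o_b(x)/2\big)\prod_{j=1}^m\chi_{b,j}(x).$$
Expand each $\chi_{b,j}$ as above. A product of phases of the same circuit $C_b$ is a phase, so the total weight is at most $2^m\,\mathrm{poly}(s)^m$. ■

**Theorem 13** *There is an algorithm that, given $n,s,d,m$, parameters $0<\epsilon,\delta\le1/2$, and membership queries to any $f:\{0,1\}^n\to\{-1,1\}$, runs in time*
$$(s^m/\epsilon)^{\,2^{O(\sqrt{\log s})}(\log s)^{O(d)}}\cdot\mathrm{poly}(\log(1/\delta))$$
*and outputs a hypothesis $H$ such that, with probability at least $1-\delta$:*

1. *$\Pr[H\ne f]\le\Pr[g\ne f]+\epsilon$ for every $g\in\mathcal C(s,d,m)$;*
2. *if $f$ is a majority of at most $s$ members of $\mathcal C(s,d,m)$, then $\Pr[H\ne f]\le\epsilon$.*

**Proof:** We follow the agnostic boosting argument of [13]. Let $\gamma=\epsilon/(6sL)$, and take the $(\gamma,\eta)$-weak learner of Theorem 11. Starting from $h=0$, repeat the following two steps until neither causes an update.

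- Make a checked call on $(f-h)/2$. If it returns $\psi$, update $h$ in direction $\psi$.
- Estimate $E[(f-h)\,\mathrm{sign}(h)]$ to within $\epsilon/4$. If the estimate exceeds $\epsilon/2$, update $h$ in direction $\mathrm{sign}(h)$.

Output $H=\mathrm{sign}(h)$.

Since $\eta\le\epsilon/4$, Fact 5 allows at most $2/\eta^2$ updates when all calls and estimates are correct. We abort beyond this bound, and make the total failure probability at most $\delta$. The running time follows from Theorem 11.

At termination $E[(f-h)H]\le\epsilon$, and $f-h$ has correlation at most $2\gamma$ with every phase. By Lemma 12,
$$|E[(f-h)g]|\le\epsilon/(3s)\qquad\text{for all }g\in\mathcal C(s,d,m).\tag{2}$$
For any such $g$,
$$E[fH]\ge E|h|-\epsilon\ge E[hg]-\epsilon\ge E[fg]-2\epsilon ,$$
which proves part 1.

For part 2, let $f=\mathrm{sign}(g_1+\dots+g_t)$ with $t\le s$, and put $P=1+2\sum_ig_i$. Then $fP\ge1$ everywhere. Since $|h|\le1$, we have $f-h=f\,|f-h|$. Moreover, $|f-h|\ge1$ wherever $H\neq f$. The constant 1 belongs to $\mathcal C(s,d,m)$, so (2) gives
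$$\Pr[H\ne f]\le E|f-h|\le E[(f-h)P]\le(2s+1)\,\epsilon/(3s)\le\epsilon .\qquad■$$

Taking $s=\mathrm{poly}(n)$ and $d=O(1)$ gives Theorems 1 and 2.

### 3.5 Discussion

Theorem 13 reaches beyond polynomial size and constant depth. For every constant $\beta>0$ there is a $c>0$ such that constant-depth circuits of size $n^{c\log n}$ with $n^{1-\beta}$ special gates are learned to inverse polynomial error in time $2^{n^{1-\beta/2}}$. This is the size range of the lower bounds in [25, 32, 27]. For polynomial size, the factor $\mathrm{poly}(\Lambda)$ remains $n^{o(1)}$ at every depth $o(\log n/\log\log n)$.

Because the exponent is linear in $\log(1/\epsilon)$, part 2 also applies to distributions far from uniform. If we run the algorithm with error parameter $\epsilon2^{-r}$, its hypothesis has error at most $\epsilon$ under every distribution of min-entropy at least $n-r$. For polynomial size and constant depth, this multiplies the running time by $2^{r\,n^{o(1)}}$.

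## 4 Cryptographic Lower Bounds

Three features of Theorem 13 call for justification: the dependence on $m$, the dependence on $s$, and the use of queries. In each case a lower bound follows readily from known constructions.

The first is supplied by Jackson *et al.* Under their factoring assumption, learning depth-5 circuits of $m$ majority gates takes time $2^{m^{\Omega(1)}}$, even with queries [18, Theorem 18]. Thus for $2^{\sqrt{\log n}}\le m\le n$, the exponent in Theorem 1 is within a polynomial of the best possible.

For the second, recall that Boneh *et al.* [8] proposed pseudorandom functions in $\mathsf{ACC}^0$ with exponential security. Their relevance to learning symmetric gates was noted in [19].

**Observation 14** *Suppose that for some $\beta>0$, $\mathsf{ACC}^0$ contains a pseudorandom function family secure against time $2^{n^\beta}$. Then for some $\alpha>0$, no membership query algorithm learns size-$s$ $\mathsf{SYM}\circ\mathsf{AND}$ circuits to error $1/4$ in time $2^{2^{(\log s)^\alpha}}$.*

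**Proof:** By [7], the functions in the family have $\mathsf{SYM}\circ\mathsf{AND}$ circuits of size $2^{\log^cn}$ for a constant $c$. With $\alpha=1/(2c)$, the learner would run on them in time $2^{n^{o(1)}}$. Run it with $\delta=1/8$ and test its hypothesis at a fresh random point. The prediction is correct with probability at least $21/32$ for a member of the family, and with probability $1/2+o(1)$ for a random function. ■

Our upper bound has this form with $\alpha=1/2+o(1)$.

For the third, let $q$ be a power of two. The *learning with rounding* function [4] with key $z\in\mathbb Z_q^N$ maps $a\in\mathbb Z_q^N$ to the top bit of $z\cdot a\bmod q$. Its input has $n=N\log q$ bits. Banerjee, Peikert and Rosen base its pseudorandomness on random inputs on the learning with errors problem. It was used to prove hardness of learning in [11].

**Observation 15** *Suppose that for some $\beta>0$ and some choice of $q$, random examples of this function cannot be distinguished from randomly labeled examples in time $2^{n^\beta}$. Then neither Theorem 1 nor Theorem 2 holds with random examples in place of queries, even for $m=1$.*

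**Proof:** Modulo $q$, the inner product equals a form $\ell(x)=\sum_jc_jx_j$ in the input bits, with $0\le c_j<q$. The function is
$$(-1)^{\lfloor2\ell(x)/q\rfloor}=1+\sum_{t=1}^{2n}(-1)^t\,\mathrm{sign}\big(\ell(x)-tq/2\big).$$
It is therefore a majority of $2n+1$ halfspaces, and has correlation at least $1/(2n+1)$ with one of them. Either learner would give, in time $2^{n^{o(1)}}$, a predictor with advantage $\Omega(1/n)$. Testing this predictor on fresh examples gives a distinguisher. ■

## 5 Learning other extensions of AC⁰

Observation 15 does not apply to a single parity or $\mathrm{MOD}_p$ gate over $\mathsf{AC}^0$ with noiseless labels. Our results leave open the question from [18] of whether these two classes can be learned quickly from random examples.

A second question is whether the root in Theorem 2 can be a threshold gate with arbitrary weights. Our proof needs the margin at the root to be a noticeable fraction of its total weight.

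Finally, it would be interesting to determine the right exponent $\alpha$ in Observation 14. A learning algorithm with any constant $\alpha<1/2$ would distinguish $\mathsf{SYM}\circ\mathsf{AND}$ circuits of size $n^{\omega(\log n)}$ from random functions, going beyond the range of [25, 32].

## A Partitioning the cube into tame sets

We use the multi-switching process of [16, 17], which was applied to symmetric gates in [27]. We also need the outcome of the process to be verifiable in small depth, so we give the argument in full. The probability estimate uses Razborov's encoding method (see [5]).

### A.1 The switching process

Let $\phi$ be a DNF of width at most $w$ with ordered terms, and let $\rho$ be a restriction. A *run* of $\phi$ from $\rho$ is a sequence of steps. Each step takes the first term not falsified by the current restriction and assigns arbitrary values to all its free variables. A step is allowed only if this term exists and has a free variable.

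A run is *long* if it assigns more than $w$ and at most $2w$ variables. Any run that assigns more than $w$ variables has a long prefix, and a run that cannot be continued determines $\phi$. So if there is no long run, then $\phi|_\rho$ has a decision tree of depth at most $w$.

Now take a list of at most $s$ such DNFs, a restriction $\rho$, and a point $x$ extending $\rho$. The *switching process* repeats the following *round* while some DNF has a long run. It selects the lexicographically first pair consisting of a DNF and a long run of that DNF. It then extends $\rho$ by fixing the variables assigned in the run *to their values in $x$*.

**Lemma 16** *Let $\rho$ leave each variable free independently with probability $p=1/q$, and fix the other variables uniformly. The probability that the process lasts at least $r$ rounds for some $x$ extending $\rho$ is at most $2^{-r}$.*

**Proof:** For each bad $\rho$ choose one such $x$. The first $r$ rounds involve $\ell>rw$ distinct variables. Extend $\rho$ to $\rho^*$ by giving each of them the value that satisfies its literal in the term where it was assigned.

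Record the $r$ selected DNFs. For each of the $\ell$ variables, also record its position in its term, its value in the run, its value in $x$, and whether it ends a round, ends only a step, or ends neither. There are at most $s^r(12w)^\ell$ records.

We can recover $\rho$ from $\rho^*$ and the record. The decoder maintains the current restriction of the current run, extended by the values of $\rho^*$ on those of the $\ell$ variables not yet identified. The term of the current step is satisfied by this restriction, and all earlier terms are falsified, so the decoder finds that term. It reads off the variables of the step and overwrites them with their values in the run. At the end of a round it overwrites that round's variables with their values in $x$. In this way it identifies all $\ell$ variables.

Since $\Pr[\rho]=\Pr[\rho^*]\,(2p/(1-p))^\ell$ and $2^w\ge s$, the bad restrictions have total probability at most
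$$s^r\sum_{\ell>rw}\Big(\frac{24wp}{1-p}\Big)^\ell\le s^r4^{-rw}\le2^{-r}.\qquad■$$

### A.2 Proof of Lemma 8

For $0\le j\le d$, a *$j$-zone* is the set of variables whose labels begin with a given string in $[q]^j$. These sets form a tree whose root is $[n]$ and whose leaves are the zones. Write $x+V$ for the subcube of points that agree with $x$ outside $V$.

*Construction.* Given $x$, we choose a subset $V_Z$ of every $j$-zone $Z$ so that

> (∗) every node of depth at most $j$ has a decision tree of depth at most $w$ on $x+V_Z$.

At the root take $V_{[n]}=[n]$. Now let $Z$ be a $j$-zone with parent $Y$, and let $v$ be a gate of depth $j$. Say that a child *triggers* $v$ if it has value 1 and $v$ is an OR gate, or if it has value 0 and $v$ is an AND or NOT gate.

Let $\phi_v$ consist, in lexicographic order, of all terms of width at most $w$ on $V_Y$ that force some particular child to trigger $v$ on $x+V_Y$. By (∗) for $Y$, the gate $v$ equals $\phi_v$ or its negation on this subcube.

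Apply the switching process to these DNFs, starting from the restriction that leaves $V_Y\cap Z$ free and fixes the other variables as in $x$. Let $V_Z$ be the final free set. Then (∗) holds for $Z$.

*Number of sets.* Let $x$ and the labels be random. The construction along the path from the root to $Y$ uses only the first $j-1$ digits of the labels, and it has the same outcome for every point of $x+V_Y$. Condition on those digits and on this subcube. The DNFs $\phi_v$ are then fixed, and the starting restriction for $Z$ is distributed as in Lemma 16.

The tree has at most $2q^d$ vertices. Put $r=\lceil\log(8q^d/\xi)\rceil$. The probability that some process lasts at least $r$ rounds is at most $\xi/4$. By Markov's inequality, for at least $3/4$ of the labelings this happens for at most a $\xi$ fraction of points. Fix such a labeling and discard those points.

The *history* of a remaining point $x$ lists, for every round of every process, the selected gate, the selected run, and the values of $x$ on the variables assigned in that run. A run is specified by at most $2w$ terms and $2w$ bits, so each round has $2^{O(\log^3s)}$ possible descriptions. The number of histories is therefore at most
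$$2^{O(rq^d\log^3s)}\le(2/\xi)^{\mathrm{poly}(\Lambda)}.$$

Let $G$ be the set of points with one given history. We show that $G$ is tame. Note that the history determines the free set at every moment of every process.

*$G$ is simple.* A decision tree of depth at most $w$ is constant on a subcube exactly when it is constant on the points of that subcube at which at most $w$ free variables equal 1. This is because every reachable leaf is reached by such a point.

Consequently, as long as (∗) holds for $Y$, the condition that a given term belongs to $\phi_v$ is a simple predicate of $x$. It is an OR, over the children of $v$, of an AND of at most $(n+1)^w$ copies of that child or its negation, with the variables in $V_Y$ replaced by constants.

Consider a candidate run, given by its terms and assigned values. It is a genuine run if at each step the stated term belongs to $\phi_v$ and is not falsified, while every earlier term is absent or falsified. Since the free sets are known, "falsified" is an OR of literals of $x$ and constants. So being a genuine run is a simple predicate.

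To verify a round, we check that the recorded long run is genuine, that no earlier candidate long run is genuine, and that $x$ has the recorded values. To verify that a process has ended, we check that no long run is genuine. There are $2^{O(\log^3s)}$ candidates in each check. There are at most $dn$ rounds and at most $dn$ nonempty non-root $j$-zones in total. So the AND of all the checks is simple.

If $x$ passes the checks for all proper ancestors of $Z$, then (∗) holds for its parent, and the checks for $Z$ have their intended meaning. By induction down the tree, the AND of all the checks accepts exactly $G$.

*The sets $S_v(x)$.* Let $x\in G$ and let $v$ be a node. For each zone $Z$, take the lexicographically first set $S\subseteq V_Z$ of size at most $w$ such that $v$ is constant on $x+(V_Z\setminus S)$. Such a set exists by (∗). Let $S_v(x)$ be the union of these sets over the $q^d$ zones, so that $|S_v(x)|\le W$.

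By the low-weight test above, whether a candidate $S$ works is decided on $G$ by a simple predicate. There are at most $(n+1)^w$ candidates per zone, so the condition $i\in S_v(x)$ is also decided on $G$ by a simple predicate.

Finally, suppose $x'\in G$ differs from $x$ only inside a zone $Z$. Every variable of $Z\setminus V_Z$ was fixed in some round, so its value is recorded in the common history of $x$ and $x'$. Hence $x'\in x+V_Z$. If $x'$ also agrees with $x$ on $S_v(x)$, then $v(x')=v(x)$. ■
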